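# Spectral estimation on the sphere with an unknown noise map

Claude

*Autonomous unpublished manuscript*

**Abstract:** A band power of a stationary Gaussian field on the sphere is estimated from $E$ noisy maps whose noise levels are unknown and may vary arbitrarily across the sky. We construct a needlet estimator which uses no noise model, bound its risk by an explicit functional of the distribution of the noise levels, and prove a matching lower bound. The minimax cost of not knowing the noise is a power of the number of coefficients for two or three maps, a logarithm for four maps, and a constant from five maps on. For white noise, one oversampled map is enough for consistency, and with sixteen maps an unbiased estimator comes within a constant of the Cramér–Rao bound, for every spectrum and every set of pixels.

## Contents

1. Introduction
2. Model and settings
3. Estimation results
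4. Examples
5. Conclusion
6. Proofs

## 1. Introduction

In observations of the cosmic microwave background (CMB), the noise level changes by orders of magnitude across the sky. Spectral estimators use a model of this noise twice: to subtract its power, and to give little weight to the regions where it is large. The needlet estimator of Faÿ and Guilloux [8, 9] is of this kind. It is consistent under very general heteroscedasticity, provided that the variance of every pixel is known. Quadratic and likelihood methods [22, 7] have the same requirement. Related theory for needlets and for masked spheres can be found in [1, 6, 23].

Cross-spectra between maps with independent noises remove the need for the subtraction [20, 10]. They do not remove the need for the weights, since one bad region ruins an unweighted cross-spectrum. A Bayesian scheme which learns the variances along with the spectrum is proposed in [19], and assessed by simulation. We know of no risk bound which says whether the noise model can be dispensed with.

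There is one nuisance parameter per location, so this is a problem of Neyman–Scott type [18, 13]. The closest theory concerns the common mean of independent observations with unknown variances [4, 15, 5]. There, symmetry about the mean allows data-driven weights without bias. A power spectrum is a variance. Discarding the coefficients which look noisy also discards large values of the signal, and the resulting bias depends on the unknown noise.

We solve this problem in the multi-map model suggested in the conclusion of [8]. The estimator is built from bounded estimating functions which are exactly centered whatever the noise, and which fade out on noisy coefficients. Suppose that $N$ needlet coefficients carry an information $I$, so that the risk is of order $1/I$ when the noise is known. We show that the minimax risk with unknown noise, up to truncation at 1, is of order

$$
\frac1I\Big(\frac NI\Big)^{1/3},\qquad \frac1I\Big(\frac NI\Big)^{1/7},\qquad \frac1I\log\frac{eN}{I},\qquad \frac1I
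$$

for two, three, four, and at least five maps respectively. These rates follow from a finer result, which gives the best risk for each distribution of the noise levels. We also treat maps of unrelated quality, single maps, and efficiency relative to the exact likelihood.

Several ingredients are classical. Characteristic functions are used for repeated measurements in [14], and to estimate the variance of a Gaussian component in [2]. Two-level priors on the variances give the lower bounds of [15] for a mean, where our exponent for two maps also appears. Weights estimated by replication are studied in [3], and their unbiasedness by symmetry in [12].

Section 2 describes the model. Section 3 defines the estimators and states the results, which are illustrated in Section 4 and discussed in Section 5. All proofs are in Section 6.

## 2. Model and settings

### *2.1. The field and its needlet coefficients*

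Let $X$ be a centered stationary Gaussian field on the unit sphere $\mathbb S$, with angular power spectrum $(C_\ell)$. We write $d$ for the geodesic distance and $L_\ell$ for the Legendre polynomial with $L_\ell(1)=(2\ell+1)/4\pi$. Fix $\mathcal B>1$ and a nonzero $C^\infty$ window $\mathbf b$ supported in $[\mathcal B^{-1},\mathcal B]$. We work at one large scale $j$, omitted from the notation, and set

$$
L=\lceil\mathcal B^{j+1}\rceil,\qquad b_\ell=\mathbf b(\mathcal B^{-j}\ell),\qquad \Psi(\xi,\xi')=\sum_\ell b_\ell L_\ell(\xi\cdot\xi').
$$

Let $\xi_1,\dots,\xi_N$ be needlet centers, separated by a fixed multiple of $1/L$. The needlet coefficients $\eta_k=\int\Psi(\xi_k,\xi)X(\xi)\,d\xi$ have the common variance

$$
C=(4\pi)^{-1}\sum_\ell(2\ell+1)b_\ell^2C_\ell .
$$

This is the parameter to be estimated. The risk of an estimator is $\mathcal E(\widehat C)=\mathbf E(\widehat C/C-1)^2$.

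**Assumption 1.** *For some $\alpha>2$, $C_\ell=\ell^{-\alpha}\mathbf g_j(\mathcal B^{-j}\ell)$ on $[\mathcal B^{j-1},\mathcal B^{j+1}]$. The functions $\mathbf g_j$ are bounded away from zero and bounded in $C^3$, uniformly in $j$.*

Then $C\asymp L^{2-\alpha}$ and, for every $M$,

$$
|\Psi(\xi,\xi')|\le \frac{c_ML^2}{(1+Ld(\xi,\xi'))^{M}},\qquad |\mathbf{Cor}[\eta_k,\eta_{k'}]|\le\frac{c}{(1+Ld(\xi_k,\xi_{k'}))^{3}} . \tag{1}
$$

These bounds are from [17] and [1]; see also Propositions 5 and 6 of [8]. In particular, the correlation matrix of $(\eta_k)$ has bounded absolute row sums.

### *2.2. Observation model*

Let $X_L$ be $X$ filtered by a beam whose transfer function is bounded by 1, equals 1 for $\ell\le L$ and vanishes for $\ell>2L$. We observe $E\ge2$ maps

$$
Y_{p,e}=X_L(\xi_{p,e})+Z_{p,e},\qquad e=1,\dots,E. \tag{2}
$$

The pixels of each map carry a cubature formula of degree $4L$, with weights $a_{p,e}\ge0$. The vectors $Z_{\cdot,e}$ are centered, Gaussian, and independent of each other and of $X$. *Their covariance matrices are unknown.* They need not be diagonal. A region with arbitrarily large noise plays the role of an unknown mask.

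The observed needlet coefficients split into a signal part and a noise part,

$$
\gamma_{k,e}=\sum_pa_{p,e}\Psi(\xi_k,\xi_{p,e})Y_{p,e}=\eta_{k,e}+\zeta_{k,e},\qquad n_{k,e}^2=\mathbf{Var}\,\zeta_{k,e}. \tag{3}
$$

By cubature, $\eta_{k,e}=\eta_k$. Theorems 1 and 4 also hold for any other linear statistics $\gamma_{k,e}$ of map $e$, such as truncated or masked versions of (3). We measure the effect of such a change by

$$
\beta=\max_{k,e,e'}\big|\mathbf{Cov}[\eta_{k,e},\eta_{k,e'}]/C-1\big|,
$$

which is zero for (3). As in [8], the order of magnitude of $C$ is taken as known.

**Assumption 2.** *We are given $\overline C$ and $A\ge2$ with $A^{-1}\le C/\overline C\le A$. Moreover $\beta\le1$.*

Define the *noise levels* $s_{k,e}=(1+n_{k,e}^2/\overline C)^{1/2}$. The dependence between locations is measured by

$$
\rho_{k,k'}=\max_{e,e'}\frac{|\mathbf{Cov}[\eta_{k,e},\eta_{k',e'}]|}{\overline C}+\max_e\frac{|\mathbf{Cov}[\zeta_{k,e},\zeta_{k',e}]|}{\overline C\,s_{k,e}s_{k',e}},\qquad \Lambda=1+\max_k\sum_{k'}\rho_{k,k'} .
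$$

For the coefficients (3), $\Lambda$ is bounded as soon as the noise coefficients have summable correlations. The estimators do not use $\Lambda$.

The next assumption holds when the maps are splits of one survey. It places no restriction on the variation of the noise with $k$, and it is dropped in Section 3.3.

**Assumption 3.** *$s_{k,e}\le A\,s_{k,e'}$ for all $k,e,e'$. We then write $s_k=\max_es_{k,e}$.*

### *2.3. Two measures of information*

Let $\mathcal D=\{1,2,4,\dots\}$. For a finitely supported probability $\Pi$ on $[1,\infty)$ and $\lambda\in\mathcal D$, put

$$
G_\lambda=N\int\min(1,\lambda/s)^{E+4}\,d\Pi(s),\qquad F_\lambda=N\int\min(1,\lambda/s)^{E}\,d\Pi(s),
$$

$$
I(\Pi)=N\int s^{-4}\,d\Pi(s)\asymp\sum_{\lambda\in\mathcal D}\lambda^{-4}G_\lambda,\qquad J(\Pi)=\sum_{\lambda\in\mathcal D}\lambda^{-4}\,\frac{G_\lambda^2}{F_\lambda}. \tag{4}
$$

We write $I$ and $J$ when $\Pi$ is the empirical distribution of $s_1,\dots,s_N$.

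The weights of [8] are proportional to $s_k^{-4}$, and with known noise they give a risk $O(\Lambda/I)$. Roughly, $G_\lambda$ counts the locations with noise level at most $\lambda$. The larger number $F_\lambda$ counts those which appear to have such a level, because their $E$ coefficients all happen to be small. Thus $J$ discounts each level by the proportion of these appearances that are true.

## 3. Estimation results

From now on the data are divided by $\overline C^{1/2}$. Thus $\overline C=1$, and the parameter is $\theta_0=C\in[A^{-1},A]$.

### *3.1. The estimator*

For two maps, the ratio

$$
\frac{\mathbf E\cos(u\gamma_{k,1}+u'\gamma_{k,2})}{\mathbf E\cos(u\gamma_{k,1}-u'\gamma_{k,2})}=\exp(-2\theta_0uu')
$$

does not depend on the noise. We average identities of this type over the frequencies, to obtain functions which decay when the coefficients are large.

Fix an even $C^\infty$ function $\chi\ge0$ with $\chi(0)>0$, supported in $[-u_0,u_0]$, where $u_0=(24A)^{-1/2}/E$. For $r\le E$, $y\in\mathbb R^r$, $\lambda\in\mathcal D^r$ and a polynomial $P$, define

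$$
f_{P,\lambda}(y;\theta)=\int_{\mathbb R^r}P(t)\,\exp\Big\{\frac\theta2\Big(\sum_e\frac{t_e}{\lambda_e}\Big)^2\Big\}\cos\Big(\sum_e\frac{t_ey_e}{\lambda_e}\Big)\prod_e\chi(t_e)\,dt .
$$

Write $h_\lambda$ for $f_{P,\lambda}$ with $P(t)=\sum_{e<e'}t_et_{e'}$. A scalar $\lambda$ stands for $(\lambda,\dots,\lambda)$.

Take $r=E$ and $\gamma_k=(\gamma_{k,e})_e$. For $\lambda\in\mathcal D$ let

$$
\widehat G_\lambda=\sum_kf_{t_1^2t_2^2,\lambda}(\gamma_k;0),\qquad \widehat F_\lambda=\sum_kf_{1,\lambda}(\gamma_k;0),\qquad H_\lambda(\theta)=\sum_kh_\lambda(\gamma_k;\theta).
$$

Let $\widehat q_\lambda$ be the projection of $\widehat G_\lambda/\widehat F_\lambda$ on $[0,1]$, with $\widehat q_\lambda=0$ if $\widehat F_\lambda\le0$. The estimator $\widehat C$ is the smallest minimizer on $[A^{-1},A]$ of

$$
\Big|\sum_{\lambda\in\mathcal D}\lambda^{-2}\,\widehat q_\lambda\,H_\lambda(\theta)\Big| . \tag{5}
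$$

### *3.2. Risk and optimality*

**Theorem 1.** *Under Assumptions 2 and 3, for every noise,*

$$
\mathcal E(\widehat C)\le c\,\Big(\frac\Lambda J+\beta^2\Big),
$$

*where $c$ depends only on $A$, $E$ and $\chi$.*

In the rest of this subsection the coefficients are given by (3), Assumption 1 holds, and the needlets $\Psi(\xi_k,\cdot)$ are linearly independent. This is possible with $N\asymp L^2$, because the needlets attached to a cubature formula span a space of that dimension.

Given a law $\Pi$, consider the following noise. Draw $s_1,\dots,s_N$ independently from $\Pi$. Given these levels, let the $\zeta_{k,e}$ be independent with variances $s_k^2-1$. Complete the needlet coefficients of each map into a system of linear coordinates, and give the other coordinates independent noise of variance $T$. Let $\mathbf P_{\theta,\Pi}$ be the law of the maps when the spectrum is $(\theta C^0_\ell)$, where $(C^0_\ell)$ is a fixed spectrum with band power $\overline C$.

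**Theorem 2.** *Let $\Pi$ be finitely supported in $[\sqrt2,\infty)$. For $T$ large enough,*

$$
\inf_{\widetilde C}\ \sup_{1\le\theta\le2}\ \mathbf E_{\theta,\Pi}\big(\widetilde C/\theta-1\big)^2\asymp\min\Big\{1,\frac1{J(\Pi)}\Big\},
$$

*with constants independent of $j$, $N$ and $\Pi$. The infimum is over all functions of the complete maps, which may depend on $\Pi$ and $(C^0_\ell)$. The estimator $\widehat C$ attains this order.*

So one estimator is optimal in order for all distributions of the noise levels, as long as the noise is not below the signal. We now compare it with estimators which know the noise. Let

$$
\varphi_2(x)=x^{1/3},\qquad\varphi_3(x)=x^{1/7},\qquad\varphi_4(x)=1+\log x,\qquad\varphi_E(x)=1\quad(E\ge5).
$$

Fix a sufficiently large constant $\Lambda_0$. For $1\le I_0\le N$, let $\mathcal M(I_0)$ be the set of spectra and noises which satisfy Assumptions 1–3, $\Lambda\le\Lambda_0$ and $I\ge I_0$. The constants in Assumption 1 are taken to allow the spectra $(\theta C_\ell^0)$, $1\le\theta\le2$.

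**Theorem 3.** *Uniformly in $j$, $N$ and $I_0$,*

$$
\inf_{\widetilde C}\ \sup_{\mathcal M(I_0)}\mathcal E(\widetilde C)\ \asymp\ \sup_{\mathcal M(I_0)}\mathcal E(\widehat C)\ \asymp\ \min\Big\{1,\frac{\varphi_E(N/I_0)}{I_0}\Big\}.
$$

*If the estimator is given the noise covariances, the minimax risk is of order $1/I_0$.*

As $N\to\infty$, uniformly consistent estimation without a noise model is therefore possible if and only if $I_0\gg N^{1/4}$ for two maps, $I_0\gg N^{1/8}$ for three, $I_0\gg\log N$ for four, and $I_0\to\infty$ for five or more.

### *3.3. Maps of unrelated quality*

Different experiments are good in different places. Suppose $E\ge5$ and drop Assumption 3. For a set $\mathcal S$ of maps write $\gamma_{k,\mathcal S}=(\gamma_{k,e})_{e\in\mathcal S}$. Let $\widehat C_5$ be the smallest minimizer on $[A^{-1},A]$ of

$$
\Big|\sum_k\sum_{|\mathcal S|=5}\ \sum_{\lambda\in\mathcal D^5}(\lambda_1\cdots\lambda_5)^{-2/5}\,h_\lambda(\gamma_{k,\mathcal S};\theta)\Big| . \tag{6}
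$$

Let $s_{k,(1)}\le s_{k,(2)}\le\cdots$ be the ordered noise levels at location $k$.

**Theorem 4.** *Under Assumption 2, for every noise,*

$$
\mathcal E(\widehat C_5)\le c\,\bigg(\frac{\Lambda}{\sum_k\big(s_{k,(1)}\cdots s_{k,(5)}\big)^{-4/5}}+\beta^2\bigg),
$$

*where $c$ depends only on $A$, $E$ and $\chi$.*

The denominator is at least $\sum_ks_{k,(5)}^{-4}$. A location thus contributes fully as soon as five of the maps are good there, and one need not know which five.

### *3.4. Comparison with the Cramér–Rao bound*

When good and bad pixels are finely mixed, the exact likelihood can be much more informative than a fixed set of needlet coefficients. For white noise we can compete with it as well.

In this subsection Assumptions 1–3 are not used. The maps share an arbitrary finite set of pixels, and the $Z_{p,e}$ are independent with unknown variances $\sigma_{p,e}^2>0$. The spectrum $\mathbf C$ belongs to a known finite-dimensional linear space $\mathcal C$; for instance, all multipoles up to $2L$ may be free. Let $K(\mathbf C)$ be the covariance matrix of the signal at the pixels. We estimate a linear form $\tau(\mathbf C)$ which is identifiable, that is, which vanishes on the kernel of $K$. We are given a pilot spectrum with $A_0^{-1}\overline C_\ell\le C_\ell\le A_0\overline C_\ell$, where $A_0\ge1$, and we call $\overline K$ its covariance matrix.

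Split the maps into $g\ge2$ groups of $m\ge8$, so that $E=gm$. Let $\overline Y_a$ be the average of the maps in group $a$, and set

$$
S_{p,a}=\sum_{e\in a}(Y_{p,e}-\overline Y_{p,a})^2,\qquad \widehat\Sigma_a=\overline K+\operatorname{diag}_p\Big(\frac{S_{p,a}}{gm(m-1)}\Big).
$$

Write $\langle Q;\Sigma,\Sigma'\rangle=\operatorname{tr}(Q^\top\Sigma Q\Sigma')$. Let $Q_{ab}$ minimize $\langle Q;\widehat\Sigma_a,\widehat\Sigma_b\rangle$ over the nonempty affine space

$$
\mathcal Q=\{Q:\ \operatorname{tr}(QK(\mathbf C'))=\tau(\mathbf C')\text{ for all }\mathbf C'\in\mathcal C\},
$$

and define

$$
\widehat\tau=\frac1{g(g-1)}\sum_{a\ne b}\overline Y_a^\top Q_{ab}\overline Y_b .
$$

Let $\mathrm{CR}$ be the Cramér–Rao bound for $\tau$ when all $E$ maps have the *known* noise variances $\max_e\sigma_{p,e}^2$.

**Theorem 5.** *The estimator $\widehat\tau$ is unbiased, and*

$$
\mathbf{Var}\,\widehat\tau\le A_0^4\,\frac g{g-1}\,\kappa_m\,\mathrm{CR},
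$$

*with $\kappa_m=3m^4$. If $\sigma_{p,e}$ does not depend on $e$, one may take $\kappa_m=\dfrac{(m-1)^2}{(m-5)(m-7)}$.*

In the second case, $\mathrm{CR}$ is the exact bound for an observer who knows the noise. The factor in front of it tends to 1 as $g,m\to\infty$ and $A_0\to1$, uniformly over spectra, pixel sets and noise maps.

## 4. Examples

**Clean and dirty regions.** Suppose that $N_0\le N/2$ locations have level 2, that the others have level $s\ge2$, and that $\Lambda$ is bounded. Then (4) gives

$$
I\asymp N_0+Ns^{-4},\qquad J\asymp\frac{N_0^2}{N_0+Ns^{-E}}+Ns^{-4}.
$$

Very noisy locations are harmless because they are recognized, and slightly noisy ones are informative. In between, about $Ns^{-E}$ dirty locations pass for clean, while the dirty locations as a whole carry the information $Ns^{-4}$. The comparison of these two numbers explains why $E=4$ is critical.

**A single map.** The lower bounds above use noise which is correlated between pixels. Knowing that the noise is white is extra information, since one map can then be divided into several. Consider the single-map model of [8],

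$$
Y_p=X_L(\xi'_p)+\sigma_pU_p,
$$

where the $U_p$ are independent standard Gaussian variables, but now with unknown $\sigma_p\in[0,\infty)$.

**Corollary 6.** *There is an absolute constant $\delta_1>0$ with the following property. Suppose that Assumption 1 holds, that $\overline C$ is given as in Assumption 2, and that every point of $\mathbb S$ is within $\delta_1/L$ of a pixel. For each $\varepsilon>0$ and all large $L$, there is an estimator, not depending on $(\sigma_p)$, whose risk is at most*

$$
\frac{c_\varepsilon L^{2\varepsilon}}{\sum_k(1+\nu_k^2/\overline C)^{-2}},\qquad \nu_k^2=\sum_{p:\ Ld(\xi_k,\xi'_p)\le L^{\varepsilon}}\frac{\sigma_p^2}{(1+Ld(\xi_k,\xi'_p))^{6}} .
$$

Consistency thus holds if $\nu_k^2=O(C)$ at $L^\kappa$ centers for some $\kappa>0$. The positions of these centers are unknown, and the noise elsewhere is unrestricted. For comparison, Theorem 2 of [8] asks for an effective number $L^\kappa$ of good coefficients with $\kappa>1$, and for known, polynomially bounded variances. Our extra requirements are a $C^\infty$ window and oversampling by a constant factor.

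## 5. Conclusion

Without a noise model, the precision of needlet spectral estimation is governed by $J$ in place of $I$. These two quantities are comparable for all distributions of the noise levels exactly when there are at least five maps.

Two questions remain open. First, Theorem 2 does not cover noise far below the signal. There, near-exact agreement between maps gives a further clue, which $\widehat C$ does not use. Second, we do not know the least number of maps for which an inequality as general as Theorem 5 holds. It is at most 16, and at least 5 by the remark at the end of Section 6.4.

## 6. Proofs

We write $a\lesssim b$ for $a\le cb$, where $c$ depends only on the fixed quantities of Sections 2 and 3, and $a\asymp b$ when also $b\lesssim a$. In Sections 6.1 and 6.2, $c$ depends only on $A$, $E$ and $\chi$. Put $v_{k,e}=n_{k,e}^2=s_{k,e}^2-1$. A change of variable shows that for $\lambda\ge1$, $v=s^2-1\ge0$ and $i\in\{0,2\}$,

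$$
\int t^ie^{-vt^2/2\lambda^2}\chi(t)\,dt\asymp\min(1,\lambda/s)^{i+1}. \tag{7}
$$

### *6.1. Three lemmas*

For a set $\mathcal S$ of $r$ maps and $\lambda\in\mathcal D^r$, define the *slope*

$$
S_{k,\mathcal S,\lambda}=\sum_{e<e'}\frac1{\lambda_e\lambda_{e'}}\int t_e^2t_{e'}^2\prod_{i\in\mathcal S}e^{-v_{k,i}t_i^2/2\lambda_i^2}\chi(t_i)\,dt .
$$

**Lemma 7.** *For $\theta\in[A^{-1},A]$,*

$$
\big|\mathbf Eh_\lambda(\gamma_{k,\mathcal S};\theta)-(\theta-\theta_0)S_{k,\mathcal S,\lambda}\big|\le\Big(\frac{|\theta-\theta_0|}4+2A\beta\Big)S_{k,\mathcal S,\lambda}.
$$

*Proof.* Let $B_{ee'}=\theta-\mathbf{Cov}[\eta_{k,e},\eta_{k,e'}]$, $\Phi(u)=\exp(u^\top Bu/2)$ and $u_e=t_e/\lambda_e$. Then

$$
\mathbf Eh_\lambda(\gamma_{k,\mathcal S};\theta)=\sum_{e<e'}\int t_et_{e'}\Phi(u)\prod_ie^{-v_{k,i}u_i^2/2}\chi(t_i)\,dt .
$$

Average the term $(e,e')$ over the four changes of sign of $(t_e,t_{e'})$. This replaces $\Phi(u)$ by a quarter of a mixed second difference. By the mean value theorem, that quantity equals $u_eu_{e'}\partial_e\partial_{e'}\Phi(u^*)$ for some $u^*\in[-u_0,u_0]^r$.

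Let $b=\max|B_{ee'}|$, so that $b\le|\theta-\theta_0|+A\beta\le2A$. Put $x=br^2u_0^2\le1/12$. On the cube we have $|\Phi-1|\le x$ and $|(Bu)_e(Bu)_{e'}|\le bx$. Since

$$
\partial_e\partial_{e'}\Phi=\big(B_{ee'}+(Bu)_e(Bu)_{e'}\big)\Phi,
$$

it follows that $|\partial_e\partial_{e'}\Phi-B_{ee'}|\le3bx\le b/4$. Finally $|B_{ee'}-(\theta-\theta_0)|\le A\beta$. ∎

We use Lemma 7 as follows. Let $H(\theta)$ be a linear combination of the $h_\lambda(\gamma_{k,\mathcal S};\theta)$ with nonnegative, summable and possibly random coefficients. Let $m(\theta)$ and $S$ be the same combination of their expectations and of their slopes. Put $\Delta=\sup_\theta|H-m|$. If $\widehat\theta$ minimizes $|H|$, then $|m(\widehat\theta)|\le|m(\theta_0)|+2\Delta$. Lemma 7 gives

$$
\big(\tfrac34|\widehat\theta-\theta_0|-2A\beta\big)S\le2A\beta S+2\Delta,
$$

and so

$$
|\widehat\theta-\theta_0|\lesssim\beta+\min(1,\Delta/S). \tag{8}
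$$

**Lemma 8.** *Let $P$ be one of the three polynomials used in Section 3.1, and let $c_\lambda\ge0$ be deterministic and summable over $\mathcal D^r$. Then $V(\theta)=\sum_{k,\lambda}c_\lambda f_{P,\lambda}(\gamma_{k,\mathcal S};\theta)$ satisfies*

$$
\mathbf E\sup_{0\le\theta\le A}|V(\theta)-\mathbf EV(\theta)|^2\lesssim\Lambda\sum_k\sum_{\lambda,\mu}c_\lambda c_\mu\prod_{e\in\mathcal S}\min\Big(1,\frac{\lambda_e\wedge\mu_e}{s_{k,e}}\Big).
$$

*Proof.* By Sobolev's inequality on $[0,A]$, it suffices to bound the variances of $V(\theta)$ and $V'(\theta)$ for fixed $\theta$.

Let $y_k=\gamma_{k,\mathcal S}+U_k$, where the $U_k$ are new independent standard Gaussian vectors. Define $\widetilde f_\lambda$ like $f_{P,\lambda}$, with the additional factor $\exp(\sum_e t_e^2/2\lambda_e^2)$ in the integrand. Then $f_{P,\lambda}(\gamma_{k,\mathcal S})=\mathbf E[\widetilde f_\lambda(y_k)\mid\gamma]$. Replacing $f_{P,\lambda}(\gamma_{k,\mathcal S})$ by $\widetilde f_\lambda(y_k)$ can therefore only increase the variances.

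Since $\lambda_e\ge1$, the factor multiplying the cosine has $t$-derivatives which are bounded uniformly in $\lambda$ and $\theta$. Integration by parts gives

$$
|\widetilde f_\lambda(y)|+|\partial_\theta\widetilde f_\lambda(y)|\lesssim\prod_e(1+|y_e|/\lambda_e)^{-2}.
$$

Given $X$, the coordinates of $y_k$ are independent and have densities bounded by $1/s_{k,e}$. Hence $V_k=\sum_\lambda c_\lambda\widetilde f_\lambda(y_k)$ satisfies

$$
\mathbf EV_k^2\lesssim\sum_{\lambda,\mu}c_\lambda c_\mu\,\mathbf E\prod_e\Big(1+\frac{|y_{k,e}|}{\lambda_e\wedge\mu_e}\Big)^{-2}\lesssim\sum_{\lambda,\mu}c_\lambda c_\mu\prod_e\min\Big(1,\frac{\lambda_e\wedge\mu_e}{s_{k,e}}\Big).
$$

Next, $\mathbf{Var}(x\cdot y_k)\ge\sum_ex_e^2s_{k,e}^2$ for $x\in\mathbb R^r$. By the definition of $\rho_{k,k'}$, linear forms of $y_k$ and $y_{k'}$ thus have correlation $\lesssim\rho_{k,k'}$ when $k\ne k'$. Gebelein's theorem [11, Chapter 10] states that for jointly Gaussian vectors, the maximal correlation between square-integrable functions equals that between linear forms. Consequently

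$$
\mathbf{Var}\sum_kV_k\lesssim\sum_k\mathbf EV_k^2+\sum_{k\ne k'}\rho_{k,k'}\big(\mathbf EV_k^2\;\mathbf EV_{k'}^2\big)^{1/2}\le\Lambda\sum_k\mathbf EV_k^2 .
$$

The same argument applies to the $\theta$-derivatives. ∎

For a law $\Pi$ and $\lambda\in\mathcal D$, set

$$
w_\lambda=\lambda^{-2}G_\lambda/F_\lambda\le\lambda^{-2},\qquad x_\lambda=w_\lambda F_\lambda^{1/2},\qquad\text{so that}\qquad J(\Pi)=\sum_\lambda x_\lambda^2 .
$$

The next lemma serves for both the upper and the lower bound.

**Lemma 9.** *$\sum_{\lambda\le\mu}w_\lambda w_\mu F_\lambda\lesssim J(\Pi)$.*

*Proof.* Let $\mu=2^n\lambda$ and $\nu=2^{\lfloor n/2\rfloor}\lambda$. Separating the levels $s\le\nu$ from the others gives $F_\lambda\le G_\nu+(\lambda/\nu)^EF_\nu$. Since $F_\nu\le F_\mu$,

$$
w_\mu^2F_\lambda\le\mu^{-2}w_\mu G_\nu+(\lambda/\nu)^Ex_\mu^2\le(\nu/\mu)^2x_\mu x_\nu+(\lambda/\nu)^Ex_\mu^2\lesssim2^{-n}(x_\mu+x_\nu)^2 .
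$$

Thus $w_\lambda w_\mu F_\lambda\lesssim2^{-n/2}x_\lambda(x_\mu+x_\nu)$. Sum over $\lambda$ by the Cauchy–Schwarz inequality, and then over $n$. ∎

### *6.2. Proof of Theorems 1 and 4*

**Theorem 1.** By (7) and Assumption 3, the slope of $H_\lambda$ is $S_\lambda\asymp\lambda^{-2}G_\lambda$. The characteristic function of the signal part of $\gamma_k$ is of order 1 on $[-u_0,u_0]^E$, so (7) also gives $\mathbf E\widehat G_\lambda\asymp G_\lambda$ and $\mathbf E\widehat F_\lambda\asymp F_\lambda$.

Put $q_\lambda=\mathbf E\widehat G_\lambda/\mathbf E\widehat F_\lambda\in[0,1]$, so that $\lambda^{-2}q_\lambda\asymp w_\lambda$. Distinguishing whether or not $\widehat F_\lambda\ge\mathbf E\widehat F_\lambda/2$, we find

$$
|\widehat q_\lambda-q_\lambda|\le2\,\frac{|\widehat G_\lambda-\mathbf E\widehat G_\lambda|+|\widehat F_\lambda-\mathbf E\widehat F_\lambda|}{\mathbf E\widehat F_\lambda}.
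$$

Lemma 8, applied with a single $\lambda$, then yields

$$
\mathbf E(\widehat q_\lambda-q_\lambda)^2\lesssim\Lambda/F_\lambda,\qquad \mathbf E\sup_\theta|H_\lambda-\mathbf EH_\lambda|^2\lesssim\Lambda F_\lambda . \tag{9}
$$

We apply (8) to the function in (5). Its slope is $S=\sum\lambda^{-2}\widehat q_\lambda S_\lambda$. Let $S^*=\sum\lambda^{-2}q_\lambda S_\lambda\asymp J$. By (9) and Minkowski's inequality,

$$
\|S-S^*\|_2\lesssim\Lambda^{1/2}\sum_\lambda\lambda^{-2}x_\lambda\lesssim(\Lambda J)^{1/2}.
$$

Hence $\mathbf P(S<S^*/2)\lesssim\Lambda/J$. Moreover $\Delta\le\Delta_0+\Delta_1$, where

$$
\Delta_0=\sup_\theta\Big|\sum_\lambda\lambda^{-2}q_\lambda(H_\lambda-\mathbf EH_\lambda)\Big|,\qquad\Delta_1=\sum_\lambda\lambda^{-2}|\widehat q_\lambda-q_\lambda|\sup_\theta|H_\lambda-\mathbf EH_\lambda| .
$$

Lemmas 8 and 9 give $\mathbf E\Delta_0^2\lesssim\Lambda J$. By (9) and the Cauchy–Schwarz inequality, $\mathbf E\Delta_1\lesssim\Lambda$. Using $\min(1,x)^2\le x$ for the term containing $\Delta_1$, we conclude that

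$$
\mathbf E(\widehat C-\theta_0)^2\lesssim\beta^2+\mathbf P(S<S^*/2)+\frac{\mathbf E\Delta_0^2}{J^2}+\frac{\mathbf E\Delta_1}J\lesssim\beta^2+\frac\Lambda J . \qquad∎
$$

**Theorem 4.** Put $W=\sum_k\sum_{|\mathcal S|=5}\prod_{e\in\mathcal S}s_{k,e}^{-4/5}$. For the coefficients in (6), the bound of Lemma 8 factorizes over $e$, and

$$
\sum_{\lambda,\mu\in\mathcal D}(\lambda\mu)^{-2/5}\min\Big(1,\frac{\lambda\wedge\mu}s\Big)\lesssim\sum_{\lambda\in\mathcal D}\lambda^{-4/5}\min(1,\lambda/s)\lesssim s^{-4/5}.
$$

The last step uses $4/5<1$. Therefore $\mathbf E\Delta^2\lesssim\Lambda W$.

To bound the slope from below, keep for each $(k,\mathcal S)$ only the $\lambda$ with $s_{k,e}\le\lambda_e<2s_{k,e}$, and only the pair $(e,e')$ of its two smallest coordinates. Then $\lambda_e\lambda_{e'}\le(\lambda_1\cdots\lambda_5)^{2/5}$, so (7) gives $S\gtrsim W$. Now (8) bounds the risk by a multiple of $\beta^2+\Lambda/W$. ∎

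### *6.3. Proof of Theorem 2*

**Upper bound.** Given the levels, $\Lambda\lesssim1$ by (1). By Theorem 1 it suffices to bound $\mathbf E\min\{1,1/J(\Pi_N)\}$, where $\Pi_N$ is the empirical law of the levels. With $w_\lambda$ computed from $\Pi$, put

$$
U=\sum_\lambda w_\lambda\lambda^{-2}G_\lambda(\Pi_N),\qquad V=\sum_\lambda w_\lambda^2F_\lambda(\Pi_N).
$$

Both have mean $J(\Pi)$, and $J(\Pi_N)\ge U^2/V$ by the Cauchy–Schwarz inequality. As $U$ is a sum of independent variables in $[0,2]$, its variance is at most $2J(\Pi)$. The expectation to be bounded is thus at most

$$
\mathbf P\big(U<J(\Pi)/2\big)+4\,\mathbf EV/J(\Pi)^2\le12/J(\Pi).
$$

**Lower bound.** We prove that for $0<\delta\le1$,

$$
\limsup_{T\to\infty}\|\mathbf P_{1+\delta,\Pi}-\mathbf P_{1,\Pi}\|_{TV}\lesssim\delta\,J(\Pi)^{1/2}. \tag{10}
$$

Le Cam's two-point argument, with $\delta$ a small multiple of $\min\{1,J(\Pi)^{-1/2}\}$, then gives the result.

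*Step 1: reduction to one location.* As $T\to\infty$, deleting the signal from the coordinates with noise variance $T$ changes the law by $o(1)$ in total variation. We may therefore consider $(\gamma_{k,e})$ alone.

Let $\phi_v$ be the density of $\mathcal N(0,v\,\mathrm{Id})$ on $\mathbb R^E$. Let $p=\int\phi_v\,d\Pi$, where $v=s^2-1\ge1$, and let $q=p^{\otimes N}$ be the density of the noise. Let $\Gamma$ be the correlation matrix of $(\eta_k)$. Write $\partial$ for the derivative in the direction $(1,\dots,1)\in\mathbb R^E$, and $\partial_{(k)}$ for this derivative acting on the $k$-th block.

The density $p_\theta$ of $\gamma$ is the convolution of $q$ with the law of the signal. The heat equation shows that $\partial_\theta p_\theta$ is the convolution of the same law with $\frac12\mathcal Lq$, where $\mathcal L=\sum_{k,k'}\Gamma_{kk'}\partial_{(k)}\partial_{(k')}$. Hence

$$
\|\partial_\theta p_\theta\|_1^2\le\|\mathcal Lq\|_1^2\le\int(\mathcal Lq)^2/q .
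$$

We have

$$
\frac{\mathcal Lq}q=\sum_k\frac{\partial^2p}p(y_k)+2\sum_{k<k'}\Gamma_{kk'}\frac{\partial p}p(y_k)\frac{\partial p}p(y_{k'}),
$$

and the terms are orthogonal under $q$. Put $i_n=\int(\partial^np)^2/p$. By (1), $\int(\mathcal Lq)^2/q\lesssim N(i_2+i_1^2)$.

Integration by parts gives $\int(\partial p)^4/p^3=\frac32\int(\partial p)^2\partial^2p/p^2$. Two applications of the Cauchy–Schwarz inequality then yield $i_1^2\le\int(\partial p)^4/p^3\le\frac94i_2$. It remains to prove that $Ni_2\lesssim J(\Pi)$.

*Step 2: the information of the mixture.* For $a\in\{(5/4)^i:i\ge0\}$ put

$$
\pi_a=\Pi(a\le v<5a/4),\qquad R_a=\int_{v\ge a}(a/v)^{E/2}d\Pi\gtrsim\pi_a .
$$

Only the $a$ with $\pi_a>0$ are considered below. We have

$$
|\partial^2\phi_v(y)|\lesssim a^{-1-E/2}e^{-|y|^2/3a}\quad(a\le v<5a/4),\qquad p(y)\gtrsim a^{-E/2}R_a\,e^{-|y|^2/2a}.
$$

Expand $(\partial^2p)^2$ over the pairs $a\le a'$, and in each term use the lower bound on $p$ with index $a'$. Since $\frac1{3a}+\frac1{3a'}-\frac1{2a'}\ge\frac1{6a}$, integration in $y$ gives

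$$
i_2\lesssim\sum_{a\le a'}\frac{\pi_a}{a}\cdot\frac{\pi_{a'}}{a'R_{a'}} .
$$

Let $\lambda(a)$ be the least element of $\mathcal D$ whose square is at least $3a$. Put $M_a=\Pi(v<a)$. Then

$$
G_{\lambda(a)}\ge N(M_a+\pi_a),\qquad F_{\lambda(a)}\lesssim N(M_a+R_a).
$$

Since $\pi_a\lesssim R_a$, it follows that

$$
\frac{\pi_a}{R_a}\lesssim\frac{M_a+\pi_a}{M_a+R_a}\lesssim\frac{G_{\lambda(a)}}{F_{\lambda(a)}}.
$$

The map $a\mapsto\lambda(a)$ is nondecreasing and has bounded multiplicity. By Lemma 9,

$$
Ni_2\lesssim\sum_{\lambda\le\mu}\lambda^{-2}G_\lambda w_\mu=\sum_{\lambda\le\mu}w_\lambda w_\mu F_\lambda\lesssim J(\Pi).
$$

This proves (10). ∎

### *6.4. Proof of Theorem 3*

**Upper bound.** By Theorem 1, and because $\varphi_E$ is nondecreasing, it suffices to prove $J\gtrsim I/\varphi_E(N/I)$. By (4) and the Cauchy–Schwarz inequality,

$$
I^2\lesssim J\sum_\lambda\lambda^{-4}F_\lambda,\qquad\text{where}\qquad\sum_\lambda\lambda^{-4}F_\lambda\lesssim\begin{cases}\sum_ks_k^{-4}=I,&E\ge5,\\[2pt] \sum_ks_k^{-4}(1+\log s_k^4),&E=4,\\[2pt] \sum_ks_k^{-E}=F_1,&E\le3.\end{cases}
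$$

This settles the case $E\ge5$. For $E=4$, the concavity of $x(1-\log x)$ bounds the sum by $I\varphi_4(N/I)$, which settles that case too.

For $E\le3$ we have $F_1\gtrsim I^2/J$, and we need a second inequality. Let $\lambda_*=(2N/F_1)^{1/E}$. The locations with $s_k>\lambda_*$ contribute at most one half of $F_1$, so that $F_1\lesssim\sum_{\lambda\le2\lambda_*}\lambda^{-E}G_\lambda$. Since $F_\lambda\le\lambda^EF_1$,

$$
F_1^2\lesssim J\sum_{\lambda\le2\lambda_*}\lambda^{4-2E}F_\lambda\lesssim JF_1\lambda_*^{4-E}.
$$

Hence $J\gtrsim N(F_1/N)^{4/E}$. Substituting $F_1\gtrsim I^2/J$ gives $J\gtrsim I(I/N)^{(4-E)/(4+E)}$, as required.

**Known noise.** The estimator $I^{-1}\sum_ks_k^{-4}(\gamma_{k,1}^2-v_{k,1})$ is unbiased. We have $|\mathbf{Cov}[\gamma_{k,1},\gamma_{k',1}]|\le s_ks_{k'}\rho_{k,k'}$ and $\rho_{k,k'}\lesssim1$. The variance is therefore at most

$$
2I^{-2}\sum_{k,k'}\rho_{k,k'}^2s_k^{-2}s_{k'}^{-2}\lesssim\Lambda/I.
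$$

Conversely, let $\lceil I_0\rceil$ needlet coefficients be free of noise in all maps, and give all the other coordinates independent noise of variance $T\to\infty$. What remains is an observation $\mathcal N(0,\theta\Gamma')$ in dimension $\lceil I_0\rceil$. The Kullback divergence between $\theta=1+\delta$ and $\theta=1$ is at most $\lceil I_0\rceil\delta^2/4$. So the minimax risk is $\gtrsim1/I_0$, whether the noise is known or not.

**Unknown noise, $E\le4$.** Put $\epsilon=32I_0/N$. By the previous bound and the monotonicity of the classes $\mathcal M(I_0)$, we may assume $I_0\ge16$ and $\epsilon\le1/256$. We construct a law $\Pi$ on $[2,\infty)$ such that

$$
I(\Pi)\ge2I_0,\qquad J(\Pi)\lesssim I_0/\varphi_E(N/I_0). \tag{11}
$$

For $E\le3$, put mass $\epsilon$ at 2 and mass $1-\epsilon$ at $s=2\epsilon^{-2/(4+E)}$. Then

$$
G_\lambda\le N\epsilon+N\min(1,\lambda/s)^{E+4},\qquad F_\lambda\ge\tfrac N2\min(1,\lambda/s)^E.
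$$

Thus $J(\Pi)\lesssim N\epsilon^2s^E+Ns^{-4}\lesssim N\epsilon^{8/(4+E)}$. Also $I(\Pi)\ge N\epsilon/16$, so (11) holds.

For $E=4$, let $D\ge1$ be the largest integer with $\epsilon16^{D+1}\le1$. For $1\le i\le D$, put mass $\epsilon16^im_i$ at $2^i$, where $m_i=(D+1-i)/D^2$. These masses have sum less than 1. Put the remaining mass at a level so large that its effect on $J(\Pi)$ is negligible; this is possible because $G^2/F$ is subadditive in $(G,F)$. Then $I(\Pi)\ge N\epsilon\sum_im_i\ge N\epsilon/2$.

For $\lambda=2^i$ with $1\le i\le D$, the inequality $m_{i'}\le(1+|i-i'|)m_i$ gives

$$
G_\lambda\lesssim N\epsilon16^im_i,\qquad F_\lambda\ge N\epsilon16^i\sum_{i'\ge i}m_{i'}\ge\tfrac12N\epsilon16^iD^2m_i^2 .
$$

Each of these $D$ terms of $J(\Pi)$ is $\lesssim N\epsilon/D^2$. The same holds for the term $\lambda=1$ and, using $G_\lambda\le F_\lambda$, for the sum of the terms with $\lambda>2^D$. Hence $J(\Pi)\lesssim N\epsilon/D$, and (11) holds.

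Draw the levels from $\Pi$. The sum $I=\sum_ks_k^{-4}$ has mean $I(\Pi)$ and variance at most $I(\Pi)$, so that $\mathbf P(I<I_0)\le2/I_0\le1/8$. By (10), we can choose $\delta\asymp\min\{1,J(\Pi)^{-1/2}\}$ and $T$ such that $\|\mathbf P_{1+\delta,\Pi}-\mathbf P_{1,\Pi}\|_{TV}\le1/4$.

Now condition both laws on $\{I\ge I_0\}$. They become mixtures of elements of $\mathcal M(I_0)$, with band powers $1$ and $1+\delta$, at total variation distance at most $1/2$. The minimax risk is therefore $\gtrsim\delta^2$. ∎

**Remark.** The only property of $\Gamma$ used above is that its absolute row sums are bounded. The proof thus applies when the $\gamma_{k,e}$ are the pixel values of a sky with spectrum $\theta b_\ell^2C^0_\ell$, observed in white noise. There $\mathrm{CR}\lesssim1/I$, by the unbiased estimator above. Taking $I_0=N^{1/2}$ shows that, for $E\le4$, no estimator which ignores the variances has a risk bounded by a fixed multiple of $\mathrm{CR}$ for all noise maps.

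### *6.5. Proof of Corollary 6*

By [16], there is $\delta_0>0$ such that any finite set which comes within $\delta_0/L$ of every point of $\mathbb S$ carries a cubature formula of degree $4L$ with weights $a_p\ge0$. Applying the formula to the square of $\sum_{\ell\le2L}L_\ell(\xi'_p\cdot\xi)$ shows that $a_p\le4\pi/(2L+1)^2$.

Take a maximal $\delta_0/2L$-separated subset of $\mathbb S$. If $\delta_1$ is small enough, the cap of radius $\delta_0/8L$ around each of its points contains at least five pixels. Assign one of them to each of five submaps. These submaps have independent noises. Each is $\delta_0/4L$-separated and carries a cubature formula as above.

Define $\gamma_{k,e}$ by (3), keeping only the pixels with $Ld(\xi_k,\xi'_p)\le L^\varepsilon$. By (1), $n_{k,e}\lesssim\nu_k$ and $\|\eta_{k,e}-\eta_k\|_2\le c_ML^{\varepsilon(2-M)}$. For $M$ large, the latter is at most $c_\varepsilon L^{-2}C^{1/2}$.

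It follows that $\beta\lesssim L^{-2}$. Since $N\lesssim L^2$, the signal contributes $O(1)$ to $\Lambda$. Noise coefficients whose centers are more than $2L^{\varepsilon-1}$ apart are independent, so $\Lambda\lesssim L^{2\varepsilon}$. Apply Theorem 4, and note that $\beta^2\lesssim1/N$ is absorbed by the first term. ∎

### *6.6. Proof of Theorem 5*

Write $K=K(\mathbf C)$ and $R(\Sigma,\Sigma')=\min_{Q\in\mathcal Q}\langle Q;\Sigma,\Sigma'\rangle$. Lagrange duality gives, for positive definite $\Sigma$ and $\Sigma'$,

$$
R(\Sigma,\Sigma')=\max_{\mathbf C'\in\mathcal C}\Big\{2\tau(\mathbf C')-\operatorname{tr}\big(\Sigma^{-1}K(\mathbf C')\Sigma'^{-1}K(\mathbf C')\big)\Big\}. \tag{12}
$$

When all maps have the same known noise, their average is sufficient. The Fisher information of $\mathcal N(0,\Sigma)$ in the direction $\mathbf C'$ is $\frac12\operatorname{tr}\big((\Sigma^{-1}K(\mathbf C'))^2\big)$. So (12) shows that

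$$
\mathrm{CR}=2R(\Sigma_*,\Sigma_*),\qquad\Sigma_*=K+\operatorname{diag}_p\big(\max_e\sigma_{p,e}^2/E\big).
$$

**Step 1: conditioning.** Condition on all the $S_{p,a}$, which depend only on the noise. The averaged noises $\overline Z_{p,a}$ remain independent of each other and of $X$. They remain centered, because $S_{p,a}$ is an even function of the noise. Hence the conditional mean of $\widehat\tau$ is $\tau(\mathbf C)$.

Let $W_a=g^{-1}\operatorname{diag}_p\mathbf E[\overline Z_{p,a}^2\mid S_{p,a}]$, and let $\operatorname{av}$ denote the average over $a\ne b$. Note that $Q_{ba}=Q_{ab}^\top$. The signal–signal, signal–noise and noise–noise parts of $\widehat\tau$ are conditionally uncorrelated. By convexity, the conditional variances of the first two are at most

$$
2\operatorname{av}\langle Q_{ab};K,K\rangle\qquad\text{and}\qquad4\operatorname{av}\langle Q_{ab};W_a,K\rangle.
$$

That of the third equals $\frac{2g}{g-1}\operatorname{av}\langle Q_{ab};W_a,W_b\rangle$. Since $K\le A_0\overline K$,

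$$
\mathbf{Var}\,\widehat\tau\le\frac{2g}{g-1}A_0^2\operatorname{av}\mathbf E\langle Q_{ab};\overline K+W_a,\overline K+W_b\rangle . \tag{13}
$$

Fix $a\ne b$. Put $Q=Q_{ab}$ and $\widehat R=R(\widehat\Sigma_a,\widehat\Sigma_b)$. Let $z_p=S_{p,a}/(gm(m-1))$ be the $p$-th diagonal entry of $\widehat\Sigma_a-\overline K$, and set

$$
\omega_p=(W_a)_{pp}/z_p,\qquad\mathcal T_p=z_p\,(Q\widehat\Sigma_bQ^\top)_{pp}.
$$

Define $\omega'_p$ and $\mathcal T'_p$ in the same way with $a$ and $b$ exchanged. Then $\sum_p\mathcal T_p\le\widehat R$ and $\sum_p\mathcal T_p'\le\widehat R$. Expand the trace and use $\omega\le(1+\omega^2)/2$ and $\omega\omega'\le(\omega^2+\omega'^2)/2$. This gives

$$
\langle Q;\overline K+W_a,\overline K+W_b\rangle\le\widehat R+\frac12\sum_p(\omega_p^2-1)\mathcal T_p+\frac12\sum_p(\omega_p'^2-1)\mathcal T'_p . \tag{14}
$$

**Step 2: monotonicity in one pixel.** Fix everything except $z=z_p$. We claim that $z\mathcal T_p$ is nondecreasing in $z$.

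By the envelope theorem, $z\mathcal T_p=z^2\,d\widehat R/dz=-d\widehat R/d(1/z)$. So it suffices to show that $\widehat R$ is a convex function of $1/z$. Write $\widehat\Sigma_a=\Sigma_0+z\,\mathbf e_p\mathbf e_p^\top$. For every vector $x$,

$$
x^\top\widehat\Sigma_a^{-1}x=\min\big\{|u|^2+t^2/z:\ \Sigma_0^{1/2}u+t\mathbf e_p=x\big\},
$$

which is concave in $1/z$. By (12), $\widehat R$ is then a supremum of convex functions of $1/z$. The claim follows.

**Step 3: $\mathbf E[\omega_p^2\mathcal T_p]\le\kappa_m\mathbf E\mathcal T_p$.** Let $\sigma^2=\min_{e\in a}\sigma_{p,e}^2$. The centered vector $(Z_{p,e}-\overline Z_{p,a})_{e\in a}$ has covariance at least $\sigma^2$ times the identity on its $(m-1)$-dimensional range. By polar decomposition, $S_{p,a}=\varrho V$, where $V\sim\chi^2_{m-1}$ is independent of a variable $\varrho\ge\sigma^2$.

Condition on $\varrho$ and on the other sums of squares. By Step 2, $V\mathcal T_p$ is a nondecreasing function of $V$, while $V^{-2}$ is decreasing. Apply Chebyshev's association inequality under the law of $V$ tilted by $V^{-1}$. We obtain

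$$
\mathbf E[V^{-2}\mathcal T_p]\le\frac{\mathbf EV^{-3}}{\mathbf EV^{-1}}\,\mathbf E\mathcal T_p=\frac{\mathbf E\mathcal T_p}{(m-5)(m-7)} . \tag{15}
$$

If the variances do not depend on $e$, then $\omega_p=(m-1)/V$, and (15) is the desired bound.

In general, let $Z^*$ be the inverse-variance weighted mean of the $Z_{p,e}$, $e\in a$. It is independent of their differences and has variance at most $\sigma^2$. Moreover $\overline Z_{p,a}-Z^*$ is a function of these differences, and its square is at most $S_{p,a}$. Hence $\mathbf E[\overline Z_{p,a}^2\mid S_{p,a}]\le\sigma^2+S_{p,a}$, which gives $\omega_p\le m^2(1+V^{-1})$. Now (15) yields the bound with $\kappa_m=3m^4$.

**Step 4: conclusion.** By Step 3, the expectation of (14) is at most $\kappa_m\mathbf E\widehat R$. The matrices $\widehat\Sigma_a$ and $\widehat\Sigma_b$ are independent. Since $\mathbf ES_{p,a}\le(m-1)\max_e\sigma_{p,e}^2$, their expectations are at most $A_0\Sigma_*$. Using the minimizer for $R(\Sigma_*,\Sigma_*)$ as a trial matrix gives $\mathbf E\widehat R\le A_0^2R(\Sigma_*,\Sigma_*)$. Substitution in (13) completes the proof. ∎
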